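\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=4pt}

\newcommand{\I}{\mathcal{I}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\EN}{\mathsf{EN}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}
\title{Deciding the power of two-process colorless tasks between equality negation and consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Colorless tasks between equality negation and consensus}
\institute{}
\maketitle

\begin{abstract}
The two-process equality negation task cannot be solved wait-free with registers, yet it is too weak to solve consensus. We determine the power, for two processes, of every finite colorless task that lies between the two. Let $T$ be a finite colorless task and $S$ any finite two-process task. We prove that $S$ is wait-free solvable from registers, copies of $T$ and copies of equality negation if and only if certain linear equations read off $S$ have a solution in some tensor power of a monoid read off $T$. Protocols may make any number of adaptive calls, in any order. We then prove that this condition is decidable. As consequences, equality negation alone solves exactly the two-process tasks whose equations have a nonnegative dyadic solution, and when all covering tasks are available for free, the two-process colorless tasks fall into exactly six degrees. We also show that equality negation loses power when its copies must be called in a fixed order.
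\end{abstract}

\section{Introduction}

\subsubsection{Background.}
A \emph{task} specifies which outputs a group of asynchronous processes may produce from given inputs. For two processes that share read/write registers, wait-free solvability comes down to connectivity in finite graphs, and is decidable~\cite{BMZ,HKR}. For three processes it is undecidable~\cite{GK,HR97}.

Much less is known about \emph{relative} computability: can a task $S$ be solved if solutions to a task $T$ are supplied as black boxes? A protocol may use arbitrarily many copies of $T$ and choose each call from the earlier answers. Different processes may also visit the copies in different orders. So even for two processes there is no evident finite object to inspect.

Classifications are known for particular families. Herlihy and Rajsbaum~\cite{HR03} classify loop agreement tasks under reductions that make a single call. Fraigniaud, Rajsbaum and Travers~\cite{FRT} compare covering tasks through their covering spaces. Kuznetsov and Rieutord~\cite{KR} decide the relative power of two-process affine models, which are iterated restrictions of the immediate snapshot model.

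\subsubsection{Motivation.}
In the \emph{equality negation} task, two processes hold inputs in $\{0,1,2\}$ and must output equal bits exactly when their inputs differ. Lo and Hadzilacos~\cite{LH} proved that it lies strictly between registers and consensus, and used it to show that the consensus hierarchy is not robust.

Goubault, Lazi\'c, Ledent and Rajsbaum~\cite{GLLR} asked what distinguishes the knowledge needed for equality negation from the knowledge needed for consensus. They found that the output model of equality negation is bisimilar to its input model, so that no epistemic formula about inputs witnesses its unsolvability. The analysis was extended to other covering tasks in~\cite{DGLLR}, and Hoshino~\cite{Hos} gave a general test for the existence of such a formula. Thus a task can have computational power that this logic does not see. We look for an invariant that measures this power exactly, for equality negation and for the colorless tasks above it.

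\subsubsection{Contributions.}
To every task we attach a finite system of linear equations, with one unknown for each answer that a process can give when it runs alone. The equations of a colorless task $T$ present a commutative monoid, whose tensor powers over the nonnegative dyadic rationals we denote by $M_k$. Our main results hold for every finite colorless task $T$ and every finite two-process task $S$, colorless or not.
\begin{itemize}
\item Two processes can solve $S$ from registers, $T$ and equality negation if and only if the equations of $S$ have a solution in some $M_k$ (Theorem~\ref{thm:main}).
\item This is decidable from $S$ and $T$ (Theorem~\ref{thm:decide}).
\end{itemize}
In particular, for two processes, wait-free reducibility is decidable among the colorless tasks between equality negation and consensus. To our knowledge, no characterization or decision procedure was known for this class.

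The class contains infinitely many degrees, since covering tasks are separated by the odd primes dividing their number of sheets (Corollary~\ref{cor:cover}). Once all covering tasks are free, exactly six degrees remain (Theorem~\ref{thm:six}). Our protocols let the processes visit copies in opposite orders, and this cannot be avoided (Proposition~\ref{prop:order}). Hence the iterated model with a task as oracle~\cite{GR} can be strictly weaker than the unrestricted model.

Several ingredients come from elsewhere. The lower bound is the valency argument of~\cite{FLP}, with weighted valencies. The equations are the no-signalling conditions, considered over semirings in~\cite{AB}; they also underlie the standard relaxations of constraint satisfaction problems~\cite{BBKO}. For probabilistic nonlocal boxes without communication, Dupuis et al.~\cite{DGHMP} use the ring generated by the probabilities as an obstruction, Forster and Wolf~\cite{FW} approximate arbitrary bipartite boxes through permutation boxes, and Bodor et al.~\cite{BKK} obtain exact conversions by using boxes in different orders. Our oracles are adversarial and need not admit any no-signalling distribution. The decision procedure adapts Gr\"obner methods for modules indexed by words~\cite{SS} and the equivariant Buchberger algorithm~\cite{BD}.

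\subsubsection{Organization.}
Section~\ref{sec:prelim} defines the model and the equations of a task. Section~\ref{sec:main} proves the characterization and its decidability, and Section~\ref{sec:between} draws the consequences. The Appendix proves the algebraic lemma used by the decision procedure.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tasks and oracles}

Two asynchronous processes $B$ and $W$, either of which may crash, share atomic read/write registers. All graphs are finite.

\paragraph{Tasks.}
A \emph{task} $(\I,\O,\Delta)$ has an input graph $\I$ and an output graph $\O$, both properly colored by $\{B,W\}$. For an input vertex $x$, $\Delta(x)$ is a nonempty set of output vertices of the same color. For an input edge $e=xx'$, $\Delta(e)$ is a subgraph of $\O$ that has no isolated vertex and contains $\Delta(x)\cup\Delta(x')$. Processes that start on $e$ must decide vertices of $\Delta(e)$, adjacent in $\Delta(e)$ if both decide. A process with input $x$ that decides before the other has started must decide in $\Delta(x)$.

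In a \emph{colorless task} the graphs are not colored, each $\Delta(u)$ is a nonempty subgraph, and $\Delta(uv)\supseteq\Delta(u)\cup\Delta(v)$. The inputs $u,v$ are equal or adjacent. The outputs must be equal or adjacent vertices of $\Delta(uv)$, where $\Delta(uu)=\Delta(u)$, with the same rule for a process that runs alone. A colorless task becomes a task by tagging its vertices with process names.

\paragraph{Oracles.}
A \emph{copy} of a colorless task can be called once by each process. The protocol must ensure that the two inputs are equal or adjacent. Calls may overlap, they always return, and an adversary chooses any outputs that the task allows. We write $S\le T$ if a deterministic wait-free protocol solves $S$ using registers and copies of $T$. By K\"onig's lemma, such a protocol has finitely many executions, and so uses finitely many copies. We write $T+T'$ for the disjoint union; having it as an oracle amounts to having both $T$ and $T'$.

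\paragraph{Equality negation.}
A \emph{covering task} is a colorless task in which $\Delta$ takes preimages under a surjective covering map $\O\to\I$~\cite{FRT,AFPR}. Let $\EN$ be the covering task of the hexagon over the triangle $\{0,1,2\}$. Its outputs are the pairs $(i,b)$ with $b\in\{0,1\}$, and $(i,b)$ is adjacent to $(j,1-b)$ for $i\ne j$.

This is equality negation. Indeed, if $W$ flips its bit, equality negation asks for equal bits exactly on equal inputs. A process with input $i$ converts such a bit $b$ into $(i,b)$. Conversely, it converts $(i,b)$ into $b$, and $(j,b)$ with $j\neq i$ into $1-b$.

\paragraph{Path agreement.}
For every $N$, there is a register protocol in which $B$ obtains an even position and $W$ an odd position in $\{0,\dots,3^N\}$, the positions are adjacent, and $B$ obtains $0$ (resp.\ $W$ obtains $3^N$) unless the other process has started. This is the subdivision of an edge by $N$ layers of communication~\cite{HKR,GLLR}.

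\subsection{The equations of a task}

For an input vertex $u$, let $A_u$ be the set of connected components of $\Delta(u)$. We call them \emph{answers}, and regard the sets $A_u$ as disjoint. For an input edge $e=uv$, let $C_e$ be the set of components of $\Delta(e)$, called \emph{classes}. Inclusion gives a map $\pi_e:A_u\cup A_v\to C_e$.

\begin{definition}[Equations]
The \emph{alphabet} $\Sigma_T$ of a task or colorless task $T$ consists of its answers and one more letter $\one$. The \emph{equations} of $T$ are
\[
\one=\sum_{a\in A_u}a
\qquad\text{and}\qquad
\sum_{a\in A_u,\ \pi_e(a)=\kappa}a\;=\sum_{b\in A_v,\ \pi_e(b)=\kappa}b
\]
for all vertices $u$, edges $e=uv$ and classes $\kappa\in C_e$. An empty sum is $0$. A \emph{solution} of $T$ in a commutative monoid with a distinguished element is an assignment to the letters that satisfies the equations and sends $\one$ to that element. In a semiring, the distinguished element is $1$.
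\end{definition}

The equations of $\EN$ say that all answers equal one element $a$, with $a+a=\one$. The equations of consensus amount to $\one=0$. A colorless task and its tagged version have solutions in the same monoids: put the value of a component on one of its vertices, or conversely add up the values over each component.

Let $\D=\Z[1/2]$ be the ring of dyadic rationals and $\D_+$ its nonnegative part. Fix a colorless task $T$, possibly with no input vertex.

\begin{definition}[Tensor powers]
Let $F_k$ be the set of formal $\D_+$-combinations of words in $\Sigma_T^k$. An \emph{instance} is a pair $(L,R)=(w\ell w',wrw')$ in $F_k$, where $w,w'$ are words and $\ell=r$ or $r=\ell$ is an equation of $T$. A \emph{step} replaces $z+\lambda L$ by $z+\lambda R$, where $z\in F_k$ and $0<\lambda\in\D$. We write $z\equiv z'$ if a sequence of steps leads from $z$ to $z'$. The monoid $M_k$ is $F_k/{\equiv}$, with distinguished element $\one^k$.
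\end{definition}

The relation $\equiv$ is compatible with sums, scalars and concatenation. An element of $F_k$ is \emph{full} if every word has a positive coefficient. Add a dummy vertex $*$ with $A_*=\{\one\}$, and fix positive dyadic numbers $\mu_u$ with sum $1$, one for each vertex including $*$. Put
\[U=\sum_u\mu_u\sum_{a\in A_u}a .\]
Then $U^k$ is full and $U^k\equiv\one^k$.

The monoids $M_k$ need not be cancellative, but the next lemma serves as a substitute. A set $H\subseteq\Sigma_T^k$ is \emph{closed} if, for every instance $(L,R)$, the support of $L$ lies in $H$ exactly when that of $R$ does. Let $\Rel(H)$ be the $\D$-span of the differences $R-L$ over the instances inside $H$. We write $\Rel$ when $H=\Sigma_T^k$.

\begin{lemma}\label{lem:closed}
Let $H$ be closed and $z,z'\in F_k$.
\begin{enumerate}[label=(\roman*)]
\item If $z$ is supported in $H$ and $z\equiv z'$, then $z'$ is supported in $H$ and $z'-z\in\Rel(H)$.
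\item If $z$ and $z'$ both have support exactly $H$ and $z'-z\in\Rel(H)$, then $z\equiv z'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds for one step by definition. For (ii), write $z'-z=\sum_i\lambda_i(R_i-L_i)$ with $\lambda_i>0$ and instances inside $H$. For $N$ a power of two, perform these steps with coefficients $\lambda_i/N$, and repeat $N$ times. All intermediate elements are within $O(1/N)$ of the segment from $z$ to $z'$. On that segment the coefficients in $H$ are bounded away from zero, so all steps are legal for large $N$.\qed
\end{proof}

\subsection{Outline of the proof}

The characterization is a cycle of four implications.
\begin{enumerate}
\item A protocol for $S$ gives a solution of $S$ in some $M_k$, by weighing its solo runs.
\item Such a solution satisfies an ordinary linear system $\Lin_k$ over the ring $\D$.
\item A solution of $\Lin_k$ can be turned into a solution of $S$ whose coefficients are the probabilities of a randomized decision tree.
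\item Such trees give a protocol, with equality negation in the role of the coins.
\end{enumerate}
Decidability then becomes a question about the sequence of systems $\Lin_k$.

\section{Computing with equality negation}\label{sec:main}

Throughout this section $T$ is a colorless task and $S$ is a task. If $y=(y_d)_{d\in\Sigma_S}$ is a family and $\ell$ is a sum of letters, $y(\ell)$ denotes the corresponding sum.

\subsection{From protocols to equations}

\begin{lemma}\label{lem:valency}
If $S\le T+\EN$ by a protocol that uses at most $k$ copies of $T$, where $k\geq 1$, then $S$ has a solution in $M_k$.
\end{lemma}
\begin{proof}
For a set $K$ of copies of $T$, let $M_K$ be $M_{|K|}$ with positions named by $K$, where $M_\emptyset=\D_+$. Write $\otimes$ for the juxtaposition of words on disjoint sets of positions. The \emph{weight} $[a]$ of an answer $a$ of a copy $c$ is the letter $a$ in position $c$ if $c$ is a copy of $T$, and the scalar $1/2$ if $c$ is a copy of $\EN$. In both cases the weights satisfy the equations of the oracle. Choose a vertex $o_a$ in each answer $a$.

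Fix an input edge $e=xx'$ of $S$. Let $\Gamma$ be a reachable configuration with no pending call, and $K$ the set of copies of $T$ not yet called. For a process $P$, we define a vector $\val_P(\Gamma)\in (M_K)^{C_e}$ by letting $P$ run alone.
\begin{itemize}
\item If $P$ has decided a vertex of class $\kappa$, the vector is $\one^K$ at $\kappa$ and $0$ elsewhere.
\item If $P$ is about to make the first call to some copy, with input $u$, then $\val_P(\Gamma)=\sum_{a\in A_u}[a]\otimes\val_P(\Gamma_a)$, where in $\Gamma_a$ the call has returned $o_a$.
\item Otherwise $\val_P(\Gamma)=\val_P(\Gamma')$, where $\Gamma'$ results from the next operation of $P$. If this is the second call to a copy, we let it return the same vertex as the first call. A colorless oracle allows this.
\end{itemize}
Note that $\val_P(\Gamma)$ depends only on the state of $P$ and of the objects that $P$ can still access. We claim that $\val_B(\Gamma)=\val_W(\Gamma)$. We use induction on the length of the longest execution from $\Gamma$, and write $\val$ for the common value at later configurations.

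\emph{Case 1: some process has decided.} If both have, their decisions lie in the same class. Suppose only $B$ has, in class $\kappa$. At every successor, $\val$ is the distinguished element at $\kappa$ and $0$ elsewhere. The claim follows from the equation $\one=\sum_{a\in A_u}a$.

\emph{Case 2: the next operations are on different objects, or are both reads.} Regard an operation other than a first call as having one outcome, of weight $1$. The operations commute, so outcomes $a$ for $B$ and $b$ for $W$ lead to the same configuration $\Gamma_{ab}$ in either order. By induction,
\[
\val_B(\Gamma)=\sum_a[a]\otimes\val_W(\Gamma_a)=\sum_{a,b}[a]\otimes[b]\otimes\val(\Gamma_{ab}).
\]
The symmetric computation gives the same value for $\val_W(\Gamma)$.

\emph{Case 3: both access one register and, say, $B$ writes.} Let $\sigma$ and $\rho$ be the operations of $B$ and $W$. The configurations $\Gamma\rho\sigma$ and $\Gamma\sigma$ differ only in the state of $W$. Hence
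\[\val_W(\Gamma)=\val(\Gamma\rho)=\val_B(\Gamma\rho\sigma)=\val_B(\Gamma\sigma)=\val_B(\Gamma).\]

\emph{Case 4: both are about to call one copy, with inputs $u$ and $v$.} Let $o,o'$ be equal or adjacent vertices of $\Delta(uv)$. Overlapping calls may return $o$ to $B$ and $o'$ to $W$, giving a configuration $\Gamma_{o,o'}$ in which the copy can no longer be accessed. Its value depends only on $o$, being $\val_B$, and only on $o'$, being $\val_W$. So $\varphi(o)=\val(\Gamma_{o,o})$ is constant on each component of $\Delta(uv)$. By induction and the rule for second calls,
\[
\val_B(\Gamma)=\sum_{a\in A_u}[a]\otimes\varphi(o_a),
\qquad
\val_W(\Gamma)=\sum_{b\in A_v}[b]\otimes\varphi(o_b).
\]
If $u=v$ the sums coincide. Otherwise, group their terms by class and apply the equations of the edge $uv$. This proves the claim.

For an answer $d\in A_x$, let $y_d\in M_k$ be the total weight of the solo runs with input $x$ that decide $d$, computed by the same three rules. It does not depend on the other input, and $\sum_{d\in A_x}y_d=\one^k$. At the initial configuration, the claim says that $y$ satisfies the equations of $e$.\qed
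\end{proof}

\subsection{Levels and the linear system}

We now eliminate the nonnegativity constraints in $M_k$, by finding out which words can occur in $y_d$.

For any task, define closed sets of letters $Z_0\supseteq Z_1\supseteq\cdots$ as follows. The set $Z_0$ is the whole alphabet. Given $Z_n$, consider the maps $p:Z_n\to\Q_{\ge0}$ that satisfy every equation inside $Z_n$, with no condition on $p(\one)$. Let $Z_{n+1}$ be the set of their common zeros; it is closed. By adding and scaling such maps we obtain one, $p_n$, with integer values and support $Z_n\setminus Z_{n+1}$. Finally, let $Z_\omega=\bigcap_nZ_n$, and let $Z_\infty$ be the intersection of all closed sets of letters.

The \emph{level} $\nu(a)$ of a letter is the largest $n$ in $0<1<\dots<\omega<\infty$ with $a\in Z_n$. The level of a word is the sum of the levels of its letters, where a sum with an infinite term equals its largest term. The level of a combination is the least level in its support, and $\nu(0)=\infty$. We record three facts.
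\begin{itemize}
\item The two sides of an equation have the same level, since each $Z_n$ is closed.
\item The set $H_n\subseteq\Sigma_T^k$ of words of level at least $n$ is closed, since $\nu(w\ell w')=\nu(w)+\nu(\ell)+\nu(w')$.
\item For every vertex $u$, $\nu(\one)$ is the least level in $A_u$. So $\one$ has the least level of all letters. This level is $0$ or infinite, because $\one\in Z_1$ implies $Z_1=Z_0$.
\end{itemize}
In the next lemma we read $\omega-1=\omega$ and $\infty-1=\infty$.

\begin{lemma}\label{lem:null}
For every $k\ge1$ and every level $n\ge1$, there is $h_n\in F_k\cap\Rel(H_{n-1})$ with support exactly $H_n$. Moreover, we can take $h_\infty\equiv0$.
\end{lemma}
\begin{proof}
First let $k=1$, so that $H_n=Z_n$, and call the elements $g_n$. Let $n$ be finite. By Farkas' lemma, each $a\in Z_n$ occurs in a nonnegative vector of the rational span of $\Rel(Z_{n-1})$. Such a vector is annihilated by $p_{n-1}$, so it is supported in $Z_n$. Adding these vectors and clearing denominators gives $g_n$. This also gives $g_\omega$, because the sequence $Z_n$ becomes stationary.

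Next, the letters occurring in elements $z\equiv0$ form a closed set. Indeed, if all letters of one side $\ell$ of an equation occur, then some $z\equiv0$ satisfies $z\ge\ell$, and $z-\ell+r\equiv0$. By Lemma~\ref{lem:closed}(i) this set lies in every closed set, so it is $Z_\infty$. A sum of such elements gives $g_\infty\equiv0$, and $g_\infty\in\Rel(Z_\infty)$ by the same lemma.

For general $k$ and $w\in H_n$, take a letter of $w$ of largest level $m$ and replace it by $g_m$. The result contains $w$, is supported in $H_n$, and lies in $\Rel(H_{n-1})$. It is $\equiv0$ if $n=\infty$. Let $h_n$ be the sum of these elements over $w\in H_n$.\qed
\end{proof}

\begin{definition}[Linear system]
For $k\ge1$, the system $\Lin_k$ asks for $\D$-combinations $y_d$ of words in $\Sigma_T^k$, one for each $d\in\Sigma_S$, with coefficients of any sign, such that $y_\one=\one^k$, each $y_d$ is supported in $H_{\nu(d)}$, and
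\begin{equation}\label{eq:lin}
y(\ell)-y(r)\in\Rel(H_{\nu(\ell)})\qquad\text{for every equation $\ell=r$ of $S$.}
\end{equation}
Here $\nu(d)$ and $\nu(\ell)$ are levels in $S$.
\end{definition}

\begin{lemma}\label{lem:levels}
If $S$ has a solution in $M_k$, then $\Lin_k$ is solvable.
\end{lemma}
\begin{proof}
Choose representatives $y_d\in F_k$ with $y_\one=\one^k$. By Lemma~\ref{lem:closed}(i), it suffices to show that $\nu(d)\ge n$ implies $\nu(y_d)\ge n$. This is trivial for $n=0$. Suppose it holds for a finite $n$.

Define a linear form $\psi$ on combinations of words in $H_n$, using the maps $p_m$ of $T$. On a word $a_1\cdots a_k$ of level $n$ it takes the positive value $\prod_ip_{\nu(a_i)}(a_i)$, and on words of higher level it is $0$. Consider an instance $(w\ell w',wrw')$ inside $H_n$. If its level exceeds $n$, then $\psi$ vanishes on both sides. Otherwise $\psi$ gives the same multiple of $p_m(\ell)$ and of $p_m(r)$, where $m=\nu(\ell)$, and these are equal. So $\psi$ annihilates $\Rel(H_n)$.

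Hence $d\mapsto\psi(y_d)$ is a nonnegative map that satisfies the equations of $S$ inside $Z_n$. It vanishes on $Z_{n+1}$, which is the statement for $n+1$. The statement for $\omega$ follows. Finally, the set of letters $d$ with $\nu(y_d)=\infty$ is closed, because $H_\infty$ is. So it contains $Z_\infty$.\qed
\end{proof}

A finite family of elements of $F_k$ is \emph{normal} if its sum is exactly $U^k$ and one of its members is full.

\begin{lemma}\label{lem:normal}
If $\Lin_k$ is solvable, then for some $k'\ge k$ there are elements $y'_d\in F_{k'}$ that represent a solution of $S$ in $M_{k'}$, such that $(y'_d)_{d\in A_x}$ is normal for every input vertex $x$.
\end{lemma}
\begin{proof}
Let $y$ solve $\Lin_k$. In this proof $p_n$ refers to $S$. For a letter $d$ of level $n$, put
\[
y^*_d=\begin{cases}0&\text{if }n=0,\\ p_n(d)\,h_n&\text{if }0<n<\omega,\\ h_n&\text{if $n$ is infinite.}\end{cases}
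\]
Then $y^*$ satisfies~\eqref{eq:lin}. Indeed, take an equation of level $n$. Its letters of level $m>n$ contribute multiples of $h_m\in\Rel(H_{m-1})\subseteq\Rel(H_n)$. The contributions of its letters of level $n$ cancel if $n$ is finite, and lie in $\Rel(H_n)$ otherwise.

Add a large integer multiple of $y^*$ to $y$. Condition~\eqref{eq:lin} still holds. Moreover, every letter $d$ of positive level now satisfies
\begin{equation}\label{eq:pos}
y_d\in F_k\text{, and the support of $y_d$ is exactly }H_{\nu(d)}.
\end{equation}

Any family that satisfies~\eqref{eq:lin}, and satisfies~\eqref{eq:pos} for all letters, has $y(\ell)\equiv y(r)$ for every equation. If both sides are nonempty, this is Lemma~\ref{lem:closed}(ii). If exactly one is empty, the level is $\infty$, and the same lemma shows that the other side is $\equiv h_\infty\equiv0$.

For each $x$, choose $d_x\in A_x$ of the same level as $\one$. There are two cases.

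\emph{Case 1: $\one$ has level $0$ in $S$.} Then $q=p_0/p_0(\one)$ is a nonnegative rational solution of $S$, positive exactly on the letters of level $0$. There are arbitrarily small $\delta=2^{-j}$ for which $(1-\delta)q$ is dyadic: take $2^j-1$ divisible by the odd parts of the denominators of $q$. Put $k'=k$ and
\[y'_d=\delta y_d+(1-\delta)q_dU^k .\]
For small $\delta$ this family satisfies~\eqref{eq:lin} and~\eqref{eq:pos} for all letters, and $y'_\one\equiv\one^k$. So it represents a solution. As $\delta\to0$, the element $U^k-\sum_{d\in A_x\setminus\{d_x\}}y'_d$ tends to $q_{d_x}U^k$, so it is full for small $\delta$.

\emph{Case 2: $\one$ has infinite level $n$ in $S$.} The system $\Lin_k$ requires $\one^k\in H_n$. So $H_n$ contains all words, and all letters of $T$ have infinite level. All letters of $S$ satisfy~\eqref{eq:pos}, and $y_\one\equiv U^k\equiv\one^k$ by Lemma~\ref{lem:closed}(ii). Thus $y$ represents a solution, but its coefficients may be too large.

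We shrink them by adding positions. The element $g_\omega\in F_1$ from the proof of Lemma~\ref{lem:null} is full and lies in $\Rel$. For small dyadic $\varepsilon>0$, the element $\tau=U-\varepsilon g_\omega$ is full, so $\tau\equiv U\equiv\one$. Also $\tau\le\theta U$ coefficientwise, for some $\theta<1$. Put $k'=k+j$ and $y'_d=y_d\tau^j$. This represents a solution in $M_{k'}$, and $y'_d\le O(\theta^j)\,U^{k'}$. So $U^{k'}-\sum_{d\in A_x\setminus\{d_x\}}y'_d$ is full for large $j$.

In both cases, replace each $y'_{d_x}$ by $U^{k'}-\sum_{d\in A_x\setminus\{d_x\}}y'_d$. The old and new elements are full, and their difference $U^{k'}-\sum_{d\in A_x}y'_d$ lies in $\Rel$. By Lemma~\ref{lem:closed}(ii) they represent the same element of $M_{k'}$. The families are now normal.\qed
\end{proof}

\subsection{From equations to protocols}

A \emph{tree} over a set $X$ of labels is either a leaf $\xi\in X$ or an expression $f^c_u(s_a)_{a\in A_u}$, where $c$ is a copy of $T$ or $\EN$, $u$ is an input for $c$, and the $s_a$ are trees that do not mention $c$. To \emph{run} the latter tree, a process calls $c$ with input $u$, and runs $s_a$ if the output lies in the answer $a$. We write $t\sim t'$ if $t$ can be turned into $t'$ by the following rules:
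\begin{align*}
\text{(I)}&& f^c_u(s)_{a\in A_u}&\ \leftrightarrow\ s,\\
\text{(E)}&& f^c_u(s_{\pi_{uv}(a)})_{a\in A_u}&\ \leftrightarrow\ f^c_v(s_{\pi_{uv}(b)})_{b\in A_v}\quad\text{for an edge $uv$,}\\
\text{(X)}&& f^c_u\big(f^{c'}_v(s_{ab})_{b\in A_v}\big)_{a\in A_u}&\ \leftrightarrow\ f^{c'}_v\big(f^c_u(s_{ab})_{a\in A_u}\big)_{b\in A_v}.
\end{align*}
A rule may be applied at any node, provided that no copy then occurs twice on a branch.

\begin{lemma}\label{lem:protocol}
Suppose that each input vertex $x$ of $S$ has a tree $t_x$ over $A_x$, and that $\pi_et_x\sim\pi_et_{x'}$ for every edge $e=xx'$, where $\pi_e$ acts on the leaves. Then $S\le T+\EN$.
\end{lemma}
\begin{proof}
For each edge $e=xx'$, with $x$ the input of $B$, fix trees $t_{e,0}=\pi_et_x,\dots,t_{e,3^N}=\pi_et_{x'}$ in which consecutive trees are equal or differ by one rule. Use the same $N$ for all edges. In each application of (E), fix an arbitrary leaf as $s_\kappa$ for the classes $\kappa$ that occur on neither side.

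Each process writes its input, runs path agreement, and writes its position $i$. If $i$ is its own end of the path, it runs the tree of its input. Otherwise the other process has started, so it reads $e$ and runs $t_{e,i}$. Up to relabeling by $\pi_e$, the processes run consecutive trees.

As long as they have not reached the node where their trees differ, they call the same copies with the same inputs. They therefore get the same answers, and follow the same branch. Suppose that the branch reaches that node.
\begin{itemize}
\item For (I), one process makes an extra call, to a copy that the other never calls. Both continue with $s$.
\item For (X), both call $c$ with $u$ and $c'$ with $v$, in opposite orders. They get the same $a$ and $b$, and continue with $s_{ab}$.
\item For (E), they call $c$ with $u$ and $v$, and their outputs lie in one class $\kappa$ of $uv$. A process whose output lies in one of its own answers continues with $s_\kappa$, as its tree prescribes. A process with any other output knows that its partner has called $c$. It reads the partner's input and position, identifies the rule and $\kappa$, and also continues with $s_\kappa$.
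\end{itemize}
From then on they again follow one branch. So all calls are legal. Each process ends with one of its answers or, knowing $e$, with a class of $e$. The two results belong to the same class, and a process that runs alone ends with an answer.

Each process now writes a vertex of its own color: its answer, or some vertex of its class. For each edge $e$ and each possible pair of such vertices, fix a walk between them in $\Delta(e)$. These walks have odd length, so they can be padded to a common length $3^{N'}$. The processes run a second path agreement. A process at its own end decides its own vertex. Any other process reads its partner's input and vertex, and decides the vertex at its position on the walk. This solves $S$.\qed
\end{proof}

Let $D_m(s_\alpha)_{\alpha\in\{0,1\}^m}$ be the tree that calls the first $m$ copies of $\EN$ in order, each with input $0$, and continues with $s_\alpha$ on the answers $\alpha$. We refer to these calls as \emph{coins}.

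\begin{lemma}\label{lem:dice}
$D_m(s_\alpha)_\alpha\sim D_m(s_{\sigma(\alpha)})_\alpha$ for every permutation $\sigma$ of $\{0,1\}^m$.
\end{lemma}
\begin{proof}
Going around the triangle with (E) exchanges the two children of a coin:
\[f^c_0(s,s')\sim f^c_1(s',s)\sim f^c_2(s,s')\sim f^c_0(s',s).\]
Use (X) to make the $i$-th coin the last, exchange the children at one node, and restore the order. This transposes two strings that differ only in position $i$. Since the cube is connected, these transpositions generate all permutations.\qed
\end{proof}

Fix $k$ copies of $T$. A \emph{context} $\gamma$ gives each of them an input vertex or $*$. The sets $A_\gamma=A_{\gamma_1}\times\dots\times A_{\gamma_k}$ partition $\Sigma_T^k$. A \emph{test} with context $\gamma$ is a tree that calls copy $i$ with input $\gamma_i$, for $i=1,\dots,k$, skipping the copies with $\gamma_i=*$. Its leaves are indexed by $A_\gamma$.

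A \emph{mixture} is a tree $D_m(s_\alpha)_\alpha$ in which every $s_\alpha$ is a test. Its \emph{profile} is the family $(y_\xi)_{\xi\in X}$ in $F_k$ in which the coefficient of $w$ in $y_\xi$ is the fraction of tests that have a leaf $w$ with label $\xi$.

Every normal family is a profile. Indeed, $U^k$ has the constant coefficient $\mu_\gamma=\prod_i\mu_{\gamma_i}$ on $A_\gamma$. For large $m$, take $2^m\mu_\gamma$ tests with context $\gamma$, and distribute the labels at each word $w$ in the required proportions.

\begin{lemma}\label{lem:mixture}
Let $t,t'$ be mixtures over $X$ with normal profiles $y,y'$. If $y_\xi\equiv y'_\xi$ for all $\xi\in X$, then $t\sim t'$.
\end{lemma}
\begin{proof}
\emph{Step 1: equal profiles.} Suppose $y=y'$. By (I), we may assume that both mixtures have the same number of coins. They have equally many tests in each context, and by Lemma~\ref{lem:dice} the order of the tests does not matter.

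We can exchange the labels of two tests with the same context at a single word $w$. To do so, make them the children of one last coin, push this coin down to the leaves with (X), exchange its children at $w$, and pull it back up. Hence, separately for each $w$, we can permute the labels at $w$ arbitrarily among the tests that have this leaf. The profile records how often each label occurs there, so $t\sim t'$. From now on we write $\sim$ between normal families.

\emph{Step 2: one instance.} Let $y$ be normal, $(L,R)$ an instance, $\xi\neq\xi_0$ two labels, and $\delta>0$ dyadic. Suppose that $y_\xi\ge\delta L$ and that every coefficient of $y_{\xi_0}$ exceeds $\delta$. We show that adding $\delta(R-L)$ to $y_\xi$ and subtracting it from $y_{\xi_0}$ gives an equivalent family.

Write $L=w\ell w'$ and $R=wrw'$, with the equation in position $i$. The sides $\ell$ and $r$ are sums of answers of two distinct vertices $u$ and $v$, one of which may be $*$. Let $\gamma$ and $\gamma'$ be the contexts determined by $w,w'$, with $u$ and $v$ respectively in position $i$.

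Let $s$ be the test with context $\gamma$ that has label $\xi$ on the words of $L$ and $\xi_0$ elsewhere. Define $s'$ in the same way from $\gamma'$ and $R$. Let $s_0$ and $s'_0$ be the tests with contexts $\gamma$ and $\gamma'$ and constant label $\xi_0$. Applying (E) at all nodes of copy $i$, or (I) if one vertex is $*$, gives $s\sim s'$ and $s_0\sim s_0'$.

By the hypotheses, $y$ is the profile of a mixture in which a fraction $\delta$ of the tests are $s$ and a fraction $\delta$ are $s'_0$. Replacing these by $s'$ and $s_0$ changes the profile as claimed.

\emph{Step 3: the general case.} Suppose first that $y_{\xi_0}$ and $y'_{\xi_0}$ are both full, for one label $\xi_0$. There is a sequence $z^0,\dots,z^n$ of families in $F_k$, indexed by $X\setminus\{\xi_0\}$, that leads from $y$ to $y'$ by making one step in one member at a time. For $N$ a power of two, $0\le i<N$ and $0\le j\le n$, consider the family
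\[
\frac{(N-1-i)\,y_\xi+i\,y'_\xi+z^j_\xi}{N}\qquad(\xi\ne\xi_0),
\]
with the member at $\xi_0$ chosen so that the sum is $U^k$. That member is within $O(1/N)$ of the segment from $y_{\xi_0}$ to $y'_{\xi_0}$, so for large $N$ its coefficients are bounded away from zero. In lexicographic order of $(i,j)$, these families lead from $y$ to $y'$. Consecutive ones are equal, or related by Step~2 with $\delta=O(1/N)$. So $y\sim y'$.

In general, the normal family $(y+y')/2$ shares a label with a full member with each of $y$ and $y'$. Hence $y\sim(y+y')/2\sim y'$.\qed
\end{proof}

\subsection{The characterization and its decidability}

\begin{theorem}\label{thm:main}
Let $T$ be a finite colorless task and $S$ a finite two-process task. For two processes, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $S\le T+\EN$;
\item $S$ has a solution in $M_k$ for some $k\ge1$;
\item the linear system $\Lin_k$ is solvable for some $k\ge1$.
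\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:valency} gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:levels} gives (b)$\Rightarrow$(c). Assume (c), and take $y'$ from Lemma~\ref{lem:normal}. Let $t_x$ be a mixture with profile $(y'_d)_{d\in A_x}$. For an edge $e=xx'$, the mixtures $\pi_et_x$ and $\pi_et_{x'}$ have normal profiles. Their members at a class $\kappa$ are the two sides of an equation of $S$, evaluated at $y'$. So $\pi_et_x\sim\pi_et_{x'}$ by Lemma~\ref{lem:mixture}, and Lemma~\ref{lem:protocol} gives (a).\qed
\end{proof}

To decide (c) we need to bound $k$. Let $\Sigma$ be a finite alphabet containing $\one$, and $J$ a finite set. Let $P_k$ be the module of $J$-tuples of $\D$-combinations of words in $\Sigma^k$. An \emph{insertion} is a linear map $P_k\to P_{k+1}$ that inserts a fixed letter at a fixed position of every word. The following lemma is proved in the Appendix.

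\begin{lemma}\label{lem:groebner}
Let $G$ be a finite subset of $\bigcup_kP_k$. Let $N_k\subseteq P_k$ be spanned by the elements obtained from $G$ by zero or more insertions. One can compute $K\ge1$ from $G$ such that, for all $\beta\in\D^J$ and all $k$, $\beta\one^k\in N_k$ implies $\beta\one^K\in N_K$.
\end{lemma}

\begin{theorem}\label{thm:decide}
There is an algorithm that, given a finite colorless task $T$ and a finite two-process task $S$, decides whether $S\le T+\EN$. In particular, it decides $S\le T$ whenever $\EN\le T$.
\end{theorem}
\begin{proof}
Levels are computable, by linear programming and inspection of the closed sets. If $\one$ has smaller level in $T$ than in $S$, then $\one^k$ violates the support condition of every $\Lin_k$, and we answer no. Otherwise it satisfies this condition for every $k$.

Let $J$ be the set of equations of $S$. For $d\in\Sigma_S$, let $\beta_d\in\Z^J$ list the coefficients of $d$ in the differences $\ell-r$. Take $\Sigma=\Sigma_T$, and let $N_k\subseteq P_k$ be spanned by
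\begin{itemize}
\item the elements $\beta_dw$, for $d\ne\one$ and $w\in H_{\nu(d)}$;
\item the elements with $R-L$ in one coordinate $j\in J$ and $0$ elsewhere, for the instances $(L,R)$ whose level is at least that of the equation $j$.
\end{itemize}
Then $\Lin_k$ is solvable if and only if $\beta_\one\one^k\in N_k$.

Insertions do not lower levels, so they send these generators to generators. Conversely, the finite levels of $S$ are smaller than $|\Sigma_S|$. Having level at least $n$ is witnessed by at most $n$ positions if $n$ is finite, and by one position otherwise. Keeping these positions, and that of the equation if there is one, shows that every generator arises by insertions from one of length at most $|\Sigma_S|+1$.

So Lemma~\ref{lem:groebner} applies. By Theorem~\ref{thm:main}, $S\le T+\EN$ if and only if $\beta_\one\one^K\in N_K$. This is a finite linear system over the Euclidean ring $\D$. The last statement holds because a protocol for $\EN$ can be substituted for each of its copies.\qed
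\end{proof}

\section{Between equality negation and consensus}\label{sec:between}

\subsection{Semirings and covering tasks}

\begin{corollary}\label{cor:semiring}
Let $\cR$ be a commutative semiring in which $1+1$ is invertible. If the colorless task $T$ has a solution in $\cR$ and $S\le T+\EN$, then $S$ has a solution in $\cR$.
\end{corollary}
\begin{proof}
Multiplying the values of the letters of each word gives an additive map $M_k\to\cR$ that sends $\one^k$ to $1$.\qed
\end{proof}

\begin{corollary}\label{cor:cover}
Let $T$ be a covering task with connected output graph and $n$ sheets. Then $S\le T+\EN$ if and only if $S$ has a nonnegative solution in $\Z[1/(2n)]$. In particular, $S\le\EN$ if and only if $S$ has a solution in $\D_+$. A connected covering task with $n'$ sheets is solvable from $T+\EN$ if and only if every odd prime factor of $n'$ divides $n$.
\end{corollary}
\begin{proof}
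The equations of $T$ say that all answers equal one element $a$, with $na=\one$. Necessity follows from Corollary~\ref{cor:semiring}. Conversely, if $q$ is such a solution, then $n^kq$ is dyadic for some $k$, and $y_d=n^kq_d\,a^k$ is a solution in $M_k$. For the other statements take $n=1$, and note that the only rational solution of a connected covering task with $n'$ sheets gives each answer the value $1/n'$.\qed
\end{proof}

\begin{remark}
Let $\Bool=(\{0,1\},\vee,\wedge)$ be the Boolean semiring. The bisimulation in~\cite{GLLR} rests on the fact that every output of one process can be completed, whatever the input of the other. In our terms, the constant $1$ is a solution of equality negation in $\Bool$. Consensus has no such solution, so Corollary~\ref{cor:semiring} recovers the separation of~\cite{LH} for task oracles. The property that hides equality negation from epistemic formulas is thus also a reason why it cannot solve consensus.
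\end{remark}

\subsection{Six degrees}

Write $S\le_\cov T$ if $S\le T+T'$ for some covering task $T'$, not necessarily connected. Let $\Q_\bot$ be the semiring obtained from $\Q$ by adjoining a new zero $\bot$, and let $0$ denote the one-element semiring. For a colorless task $T$, let $\cR(T)$ be the first semiring in the list
\[\Q_{\ge0},\qquad \Q_\bot,\qquad \Bool\times\Q,\qquad \Bool,\qquad \Q,\qquad 0\]
in which $T$ has a solution.

\begin{theorem}\label{thm:six}
For a finite colorless task $T$ and a finite two-process task $S$, we have $S\le_\cov T$ if and only if $S$ has a solution in $\cR(T)$. Under $\le_\cov$, the two-process colorless tasks form exactly six degrees, ordered as
\[\Q_{\ge0}\ <\ \Q_\bot\ <\ \Bool\times\Q\ <\ \Bool,\ \Q\ <\ 0,\]
with $\Bool$ and $\Q$ incomparable. Equality negation is at the bottom and consensus is at the top.
\end{theorem}
\begin{proof}
Every positive integer is invertible in the six semirings, so covering tasks have uniform solutions in them. Corollary~\ref{cor:semiring} gives necessity.

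For sufficiency, let $M$ be defined like $M_1$, but with nonnegative rational coefficients. Lemma~\ref{lem:closed} holds for $M$ with the same proof, using rational spans. Suppose $S$ has a solution $y$ in $M$. Let $n$ be a common denominator of the coefficients in $y$ and in the steps that verify its equations. Take a connected covering task $T'$ with $n$ sheets, and one of its answers $a$. The concatenations $(ny_d)\,a$ form a solution in the second tensor power for $T+T'$. So $S\le_\cov T$ by Theorem~\ref{thm:main}.

It therefore suffices to find a homomorphism of additive monoids $\cR(T)\to M$ that sends $1$ to $\one$. For $\Q_{\ge0}$, take $q\mapsto q\one$.

Suppose $T$ has no solution in $\Q_{\ge0}$. Then all its letters have infinite level, so $g_\omega$ is full. For a rational combination $z$ of letters, let $\langle z\rangle\in M$ be the class of $z+Ng_\omega$ for large $N$. By Lemma~\ref{lem:closed}(ii), this is well defined and additive, depends only on $z$ modulo $\Rel$, and satisfies $\langle\one\rangle=\one$. For $\Q_\bot$, take $q\mapsto\langle q\one\rangle$ and $\bot\mapsto0$.

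Suppose $T$ has no solution in $\Q_\bot$ either. Then no rational solution vanishes on the closed set $Z_\infty$, since replacing its values there by $\bot$ would give a solution in $\Q_\bot$. By linear algebra, $\one-z\in\Rel$ for some rational $z$ supported in $Z_\infty$. Define
\[\Bool\times\Q\to M,\qquad (b,q)\mapsto b\,g_\omega+(qz+Ng_\infty)\quad\text{for large }N .\]
This is a well-defined homomorphism, since $g_\omega+g_\omega\equiv g_\omega$ and $g_\infty\equiv0$. It sends $(1,1)$ to $\langle z\rangle=\one$.

If $T$ has no rational solution, we can take $z=0$, and the map factors through $\Bool$. If $T$ has no Boolean solution, then $Z_\infty$ contains $\one$, and hence all letters. In that case $g_\omega\equiv g_\infty\equiv0$, and the map factors through $\Q$. If $T$ has neither, the map factors through $0$. This proves the first statement.

There are homomorphisms $\Q_{\ge0}\to\Q_\bot\to\Bool\times\Q$, followed by the two projections and the maps to $0$. With the definition of $\cR(T)$, they give the stated order. It remains to show that all six values occur. Equality negation gives $\Q_{\ge0}$, and consensus gives $0$.

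For the others we describe colorless tasks by identities. Each function symbol is an input vertex, whose answers are its argument positions. A lone variable counts as a unary symbol. Each identity is an edge, whose classes are its variables, and the output graph joins each answer to its classes. Loops and parallel edges are avoided by adding renamed symbols, equated to the originals.
\begin{itemize}
\item Take $\mathsf g(x,y,z)=\mathsf g(y,z,x)$ and $\mathsf h(x,y,y)=\mathsf g(x,x,y)=\mathsf h(y,y,x)$. The only rational solution gives $\mathsf h$ the values $(\frac23,-\frac13,\frac23)$. No equation has an empty side, so it is also a solution in $\Q_\bot$. This gives $\Q_\bot$.
\item Take $\mathsf g(x,y,z)=\mathsf g(y,z,x)$ and $\mathsf f(y,x)=\mathsf f(x,y)=\mathsf g(x,x,y)$. The constant $1$ is a Boolean solution, while a rational solution would need $\frac12=\frac23$. This gives $\Bool$.
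\item Take $\mathsf m(x,y,y)=x=\mathsf m(y,y,x)$. The values $(1,-1,1)$ form a rational solution. The equations with an empty side force every answer to be $0$ in $\Bool$, and $\bot$ in $\Q_\bot$. This gives $\Q$.
\item Combine the last two tasks over the Cartesian product of their input graphs. The answers at $(u,u')$ are $A_u\sqcup A_{u'}$, and the classes on an edge are $C_e\sqcup A_{u'}$ or $A_u\sqcup C_{e'}$. Extending by zero gives a Boolean solution and a rational solution. A solution in $\Q_\bot$ would be $\bot$ on the answers from the third example, and would then give a rational solution of the second. This gives $\Bool\times\Q$.\qed
\end{itemize}
\end{proof}

\subsection{The order of the calls}

Call a protocol \emph{ordered} if the copies are numbered so that each process makes its calls in increasing order. An iterated protocol with one fresh copy in each round is ordered. The next result shows that rule (X) is needed.

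\begin{proposition}\label{prop:order}
Let $S$ be a connected covering task with four sheets, in which every permutation of a fiber is induced by some closed walk in the input graph. Then $S\le\EN$, but no ordered protocol solves $S$ from $\EN$ and registers.
\end{proposition}
\begin{proof}
The first statement is a case of Corollary~\ref{cor:cover}. For the second, let $Y(X)$ be the smallest set that contains $X$ and, with any two distinct elements $s,t$, also contains $\{s,t\}$. Put $s\circ t=\{s,t\}$ for $s\ne t$, and $s\circ s=s$.

Repeat the proof of Lemma~\ref{lem:valency} for an ordered protocol, with values in $Y(C_e)$. A decision has its class as value, and a first call has value $\val_P(\Gamma_0)\circ\val_P(\Gamma_1)$. Case~1 uses idempotence, Case~3 is unchanged, and Case~4 uses commutativity. Case~2 needs attention only if both operations are first calls, say by $B$ to $c$ and by $W$ to $c'>c$. Then $W$ never calls $c$, so $\val(\Gamma_{ab})=\val_W(\Gamma_{ab})$ does not depend on $a$. By idempotence, both values at $\Gamma$ equal $\val(\Gamma_{00})\circ\val(\Gamma_{01})$.

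So the solo runs give elements $t_x\in Y(A_x)$ that correspond under the bijections along the edges. Each $t_x$ is then invariant under all permutations of $A_x$. View it as a binary tree with unordered children. All four labels occur, and every permutation of them is induced by an automorphism of the tree. Thus the symmetric group on four points is a quotient of a subgroup of the automorphism group of a rooted binary tree. This is impossible, since the order of the latter group is a power of two.\qed
\end{proof}

Such a task $S$ exists over every connected graph with two independent cycles, because the symmetric group has two generators.

\section{Conclusion}

For two processes with access to equality negation, the power of a colorless oracle is determined by the tensor powers of its equations, and it is decidable which tasks the oracle solves. In this description equality negation provides division by two, while consensus provides the equation $\one=0$. The bisimulation of~\cite{GLLR} gives a Boolean solution, and the existence of such a solution does not distinguish four of the six degrees of Theorem~\ref{thm:six}.

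Three questions remain open. We do not know whether reducibility is decidable without equality negation, which supplies the coins of Lemma~\ref{lem:dice}. We do not know whether it is decidable for oracles that are not colorless, where the processes need not be able to follow a common branch. Finally, our algorithm terminates by Higman's lemma, and we have proved no explicit bound on its running time.

\appendix

\section{Modules closed under insertion}

We prove Lemma~\ref{lem:groebner}, using two standard facts. By Higman's lemma~\cite{Hig}, every infinite sequence of words over a finite alphabet has an infinite subsequence in which each word is a scattered subword of the next. Over a principal ideal domain, the linear relations among finitely many nonzero elements are generated by relations that involve only two of them~\cite[Section~4.5]{AL}.

\paragraph{Leading terms.}
A \emph{monomial} of length $k$ is a pair $(w,j)\in\Sigma^k\times J$. Order the monomials of each length lexicographically by $w$, with $\one$ as the least letter, and then by $j$. Every insertion preserves this order.

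For a monomial $m$ of length $k$, let $I(m)\subseteq\D$ be the ideal of the coefficients of $m$ in the elements of $N_k$ that have no larger monomial. It is computable by linear algebra over $\D$. Write $(w',j)\sqsubseteq(w,j)$ if $w'$ is a scattered subword of $w$. Then $m'\sqsubseteq m$ implies $I(m')\subseteq I(m)$.

Let $K_0\ge1$ bound the lengths of the elements of $G$. Call $K\ge K_0$ \emph{good} if
\begin{equation}\label{eq:good}
I(m)=\sum_{m'\sqsubseteq m,\ |m'|\le K}I(m')
\end{equation}
for every monomial $m$ of length at most $2K$. This is a finite check.

\paragraph{A good $K$ exists.}
Otherwise we can choose monomials $m_1,m_2,\dots$ of increasing length, with $|m_1|\geq K_0$, such that $m_{i+1}$ violates~\eqref{eq:good} for $K=|m_i|$. If $i<i'$ and $m_i\sqsubseteq m_{i'}$, then $I(m_i)\subsetneq I(m_{i'})$. Since $J$ is finite, Higman's lemma gives an infinite strictly increasing chain of ideals of $\D$, which is impossible. So we can find a good $K$ by trying $K_0,K_0+1,\dots$

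\paragraph{Standard representations.}
For each $m$ of length at most $K$ with $I(m)\ne0$, choose $b_m\in N_{|m|}$ with leading monomial $m$, whose leading coefficient generates $I(m)$. A \emph{shift} is an element obtained from some $b_m$ by zero or more insertions. A \emph{standard representation} of a nonzero $f\in N_k$ expresses $f$ as a combination of shifts whose leading monomials are at most that of $f$.

If $k\le2K$, every nonzero $f\in N_k$ has one: use~\eqref{eq:good} to cancel its leading term, and continue by induction. In particular the elements of $G$ are combinations of shifts, so the shifts span every $N_k$.

We claim that standard representations exist for all $k$. Write $f$ as a combination of shifts whose largest leading monomial $m=(w,j)$ is as small as possible. Suppose that $m$ exceeds the leading monomial of $f$. Then the terms at $m$ cancel. So the part of the combination formed by the shifts with leading monomial $m$ is a combination of differences $\lambda s-\lambda's'$ of two such shifts, in each of which $m$ cancels.

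Outside a set of at most $K$ positions, all words of $s$ agree with $w$, and likewise for $s'$. Delete the positions outside both sets. This shows that $\lambda s-\lambda's'$ arises by insertions from an element of $N_{k'}$ with $k'\le2K$. That element is zero or has a standard representation. Applying the same insertions expresses $\lambda s-\lambda's'$ through shifts whose leading monomials are smaller than $m$. This contradicts the choice of $m$, and proves the claim.

\paragraph{End of the proof.}
Let $\beta\one^k\in N_k$ with $\beta\neq0$, and take a standard representation. Since $\one^k$ is the least word, no other word occurs in any shift in this representation. Each of these shifts is therefore $\beta'\one^k$, for some $\beta'$ such that $\beta'\one^i\in N_i$ with $i\le K$. Inserting letters $\one$ gives $\beta'\one^K\in N_K$. As $\beta$ is a combination of these vectors $\beta'$, we conclude that $\beta\one^K\in N_K$.\qed

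\end{document}
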